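# Tractability Thresholds for the Weighted Independent Set Problem in Terms of Weighted Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum weighted degree $\Delta_w$ and the weighted inductiveness $\delta_w$ of a vertex-weighted graph are real numbers. One can therefore ask at which exact value the weighted independent set problem becomes hard, and how fast its approximability deteriorates beyond that value. We show that the problem is solvable in polynomial time when $\Delta_w\le\lambda^*=2.12479\ldots$, the largest root of $x^6-x^5-6x^4+5x^3+8x^2-4x-2$, and that it is APX-hard under every larger bound $\lambda$. Unless P = NP, the best ratio is $1+\Theta(\lambda-\lambda^*)$ as $\lambda\downarrow\lambda^*$. For $\delta_w$ the threshold is 1. When $\delta_w\le1+\epsilon\le2$, we improve the known ratio $1+\epsilon/2$ to $1+\epsilon/2-\Omega(\epsilon/\ln(e/\epsilon))$ by a randomized algorithm. Assuming the Unique Games Conjecture, we prove a hardness bound of the same form for small $\epsilon$.

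## 1 Introduction

The weighted independent set problem asks for a heaviest set of pairwise non-adjacent vertices. It is easy for maximum degree 2 and APX-hard for maximum degree 3 [5]. Kako, Ono, Hirata and Halldórsson [8] measured sparseness by the *weighted degree* of a vertex, the weight of its neighborhood divided by its own weight. They defined the maximum weighted degree $\Delta_w$, the weighted average degree $\overline d_w$ and the weighted inductiveness $\delta_w$. Their greedy algorithm WG has ratio $\max(1,\delta_w)$. Combining it with linear programming in the manner of Hochbaum [7], they obtained the ratio $(\delta_w+1)/2$, and they showed that both analyses are tight for these algorithms. The known semi-definite programming (SDP) bounds [3, 6, 8] and the hardness result of [2] are asymptotic statements about large degrees.

We study the other end of the scale. Weighted degrees vary continuously, so the step from degree 2 to degree 3 becomes an interval. *Where in this interval does the problem become hard? And just past the corresponding point for $\delta_w$, is $(\delta_w+1)/2$ the true approximability?* To our knowledge neither question has been considered. Put
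$$p(x)=x^6-x^5-6x^4+5x^3+8x^2-4x-2,$$
and let $\lambda^*=2.12479\ldots$ be its largest root. We prove the following.

- The problem is in P for $\Delta_w\le\lambda^*$, and it is APX-hard for $\Delta_w\le\lambda$ whenever $\lambda>\lambda^*$. Unless P = NP, the best ratio is $1+\Theta(\lambda-\lambda^*)$ as $\lambda\downarrow\lambda^*$. The threshold is strictly larger than the value $3/\sqrt2=2.12132\ldots$ that follows from spectral graph theory [17].
- For $\delta_w\le1+\epsilon$, the best ratio of a randomized polynomial-time algorithm is
$$1+\frac\epsilon2-\Theta\!\left(\frac{\epsilon}{\ln(1/\epsilon)}\right)\qquad(\epsilon\downarrow0).$$
The algorithm is unconditional and beats $(\delta_w+1)/2$ for all $1<\delta_w\le2$. The lower bound assumes NP ⊄ BPP and the Unique Games Conjecture [10], a proof of which has been announced in [15].

Section 2 fixes the notation. Section 3 determines the threshold for $\Delta_w$. Section 4 gives the algorithm for small $\delta_w$, and Section 5 gives the matching hardness result.

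## 2 Preliminaries

### 2.1 Definitions

Graphs are simple, and each vertex $v$ has a positive rational weight $w_v$. We write $w(X)$ for the weight of a set $X$, $N(X)$ for the set of its neighbors, $W$ for the total weight, and $\alpha_w(G)$ for the optimum. As in [8], let $d_w(v,G)=w(N(v))/w_v$ and
$$\Delta_w=\max_v d_w(v,G),\qquad \overline d_w=\frac1W\sum_v w_v\,d_w(v,G),\qquad \delta_w=\max_{H\subseteq G}\min_{v\in V(H)}d_w(v,H).$$
Deleting vertices increases neither $\Delta_w$ nor $\delta_w$. Given an ordering of the vertices, $N^+(v)$ is the set of neighbors to the right of $v$. The ratio of a randomized algorithm is the worst case of $\alpha_w$ divided by the expected weight of its output.

### 2.2 Known results

**Proposition 1** ([8]). *We have $\delta_w\le\delta$ if and only if some ordering satisfies $w(N^+(v))\le\delta w_v$ for all $v$. Such an ordering can be found in polynomial time. The algorithm WG, which repeatedly takes a vertex of minimum weighted degree and deletes it with its neighbors, finds weight at least $W/(\delta_w+1)$.*

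**Proposition 2** ([5]). *For some $\kappa>0$, it is NP-hard to estimate the independence number $\alpha(H)$ of an $n$-vertex 3-regular graph $H$ within additive error $\kappa n$.*

The threshold for $\overline d_w$ is immediate. A graph without isolated vertices and with $\overline d_w\le1$ is a matching. On the other hand, adding a disjoint edge with two ends of weight $n/\epsilon$ to a 3-regular graph with unit weights gives $\overline d_w\le1+\epsilon$, and these instances are APX-hard. We therefore concentrate on the other two parameters.

## 3 Greedy algorithm and the maximum weighted degree

### 3.1 Previous results

The adjacency matrix maps the positive vector $w$ to a vector that is at most $\Delta_w w$, so its spectral radius is at most $\Delta_w$. By the classification of Woo and Neumaier [17], a connected graph of spectral radius at most $3/\sqrt2$ has at most one cycle. Hence the problem is easy for $\Delta_w\le3/\sqrt2$.

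This reasoning goes no further. Replace every edge of a 3-regular graph by a path of length $k$, and give the $i$-th vertex of each path the weight $2^{-i/2}+2^{-(k-i)/2}$. Then $\Delta_w\to3/\sqrt2$ as $k\to\infty$. With unit weights, the problem is NP-hard on these graphs for each fixed odd $k$ [16]. So an algorithm for larger $\Delta_w$ has to exploit the weights.

### 3.2 The constant $\lambda^*$

We have $p(2+t)=t^6+11t^5+44t^4+77t^3+54t^2+8t-2$. Thus $p$ has positive derivative on $[2,\infty)$. Since $p(2.1247)<0<p(17/8)<0.006$, we get $2.1247<\lambda^*<17/8$, and $p(\lambda)=\Theta(\lambda-\lambda^*)$ on $[\lambda^*,17/8]$.

The polynomial comes from the sequence
$$a_0=3,\qquad a_1=\lambda,\qquad a_{i+1}=\lambda a_i-a_{i-1}.$$
Expanding the recurrence gives
$$p(\lambda)=1-a_1+a_2-a_3+a_4-a_5+a_6. \tag{1}$$

### 3.3 Algorithm

The *core* of a graph is the induced subgraph left after repeatedly deleting vertices of degree at most one. Our algorithm WG9 is the greedy algorithm with small sets in place of single vertices.

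While the core has a vertex of degree at least three, WG9 chooses a nonempty independent set $X$ of at most nine vertices that minimizes $w(N(X))/w(X)$. It adds $X$ to the solution and deletes $X\cup N(X)$. Afterwards every component has at most one cycle, and WG9 solves the remaining graph exactly by dynamic programming. The running time is polynomial.

### 3.4 Approximation ratio

For $\gamma\le1$, the first lemma is the familiar reduction of Nemhauser and Trotter [14].

**Lemma 1.** *Let $X$ be independent, with $w(N(X))=\gamma w(X)$ and $w(N(Y))\ge\gamma w(Y)$ for all $Y\subseteq X$. Then every independent subset of $X\cup N(X)$ has weight at most $\max(1,\gamma)\,w(X)$.*

*Proof.* If the subset meets $X$ in $Y$, it avoids $N(Y)$. Its weight is therefore at most
$$w(Y)+w(N(X))-w(N(Y))\le w(Y)+\gamma\,(w(X)-w(Y)).\qquad\square$$

With $X$ a single vertex, this shows that WG is exact when $\delta_w\le1$.

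**Lemma 2.** *Let $\lambda^*\le\lambda\le17/8$ and $\Delta_w\le\lambda$. If the core has a vertex $v_0$ of degree at least three, then there is an independent set $X$ of nine vertices with $w(N(X))\le(1+p(\lambda)/2)\,w(X)$.*

*Proof.* Scale the weights so that $w_{v_0}=1$. In this proof, a *walk* is a walk in the core that starts at $v_0$ and never immediately reverses an edge. Every walk can be extended.

We first show that weights strictly decrease during the first six steps of any walk. Let $r\le1$ be the least ratio $w_v/w_u$ over ordered pairs $(u,v)$ adjacent in the core. For a minimizing pair, $v$ has a second neighbor in the core, so $1/r+r\le17/8$. Hence $r\ge(17-\sqrt{33})/16>0.7$.

For a walk $v_0,v_1,\dots$, put $\rho_i=w_{v_i}/w_{v_{i-1}}$. The weighted degrees of $v_0$ and $v_i$ give
$$\rho_1\le\frac{17}8-2r\le\frac{\sqrt{33}}8,\qquad \rho_{i+1}\le\frac{17}8-\frac1{\rho_i}.$$
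Rounding upward at every step, we find that $\rho_1,\dots,\rho_6$ are at most
$$0.71808,\quad0.73240,\quad0.75963,\quad0.80858,\quad0.88827,\quad0.99922,$$
respectively. This proves the claim.

Now let $u$ be the end of a walk of length between 1 and 5. By the claim, the predecessor of $u$ is its only neighbor in the core of weight at least $w_u$. Tracing back to $v_0$, we see that $u$ determines the walk. Moreover, if two such ends are adjacent, then one is the predecessor of the other, so their walks differ in length by one.

Take three walks of length six with distinct first edges, and let $X$ consist of their vertices at positions 1, 3 and 5. By the previous paragraph, these nine vertices are distinct and independent.

Let $s_i$ be the sum over the three walks of the weight at position $i$. For $1\le i\le5$, let $e_i$ be the sum over the three walks of the weight of those neighbors in $G$ of the vertex at position $i$ that are neither its predecessor nor its successor. Then
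$$s_0=3,\qquad s_1\le\lambda,\qquad s_{i-1}+s_{i+1}+e_i\le\lambda s_i .$$
The differences $t_i=a_i-s_i$ satisfy $t_1\ge t_0=0$ and $t_{i+1}\ge\lambda t_i-t_{i-1}+e_i$. As $\lambda\ge2$, induction gives $t_{i+1}\ge t_i+e_i$, that is, $s_{i+1}+e_i-s_i\le a_{i+1}-a_i$. By (1),
$$w(N(X))-w(X)\le1+\sum_{i=1,3,5}(s_{i+1}+e_i-s_i)\le p(\lambda).$$
Finally, $w(X)\ge3r>2$. □

**Theorem 1.** *For $\lambda^*\le\lambda\le17/8$, WG9 has ratio at most $1+p(\lambda)/2$ on graphs with $\Delta_w\le\lambda$. In particular, it is exact when $\Delta_w\le\lambda^*$.*

*Proof.* The deleted sets $X\cup N(X)$ and the final graph partition the vertices. By Lemma 2, each chosen $X$ satisfies the hypothesis of Lemma 1 with $\gamma\le1+p(\lambda)/2$. Summing over the parts proves the bound. □

### 3.5 Tightness

**Theorem 2.** *There is a constant $c>0$ such that, for every $\lambda\in(\lambda^*,17/8]$, it is NP-hard to approximate the problem within $1+c\,p(\lambda)$ on graphs with $\Delta_w\le\lambda$. This holds even for maximum degree three. Consequently, the problem is APX-hard for every bound $\lambda>\lambda^*$.*

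*Proof.* We may assume that $\lambda$ is rational, at the cost of halving $c$. Since $a_{i+1}/a_i=\lambda-a_{i-1}/a_i$, induction shows that these ratios, and hence $a_1,\dots,a_7$, are positive and increasing in $\lambda$ on $[2.1247,\,2.125]$. Evaluation at the endpoints gives the following bounds.

| | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $a_6$ | $a_7$ |
|---|---|---|---|---|---|---|
| lower | 1.514 | 1.092 | 0.807 | 0.623 | 0.516 | 0.473 |
| upper | 1.516 | 1.096 | 0.813 | 0.632 | 0.529 | 0.493 |

We subdivide edges, as in [16]. Let $H$ be 3-regular, with $n$ vertices and $m=3n/2$ edges. Give each vertex the weight 3. Replace each edge by a path with 14 inner vertices, of weights $a_1,\dots,a_7,a_7,\dots,a_1$. In the resulting graph $G$, every weighted degree equals $\lambda$, except at the vertices of weight $a_7$. There it is $1+a_6/a_7\le1+0.529/0.473<2.12$. Thus $\Delta_w=\lambda$.

Put $y_0=1$ and $y_i=a_i-y_{i-1}$. Label the 15 edges of each path $y_0,\dots,y_6,y_7,y_6,\dots,y_0$. By (1), $y_6=p(\lambda)\in(0,0.006)$, and so $y_7>0.46$. Since $y_{i-1}-y_{i+1}=a_i-a_{i+1}>0$, we have $y_0>y_2>y_4>y_6$ and $y_1>y_3>y_5>y_7$.

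The weight of each vertex is the sum of the labels at it. Hence an independent set weighs the total label sum $Y\le45n$ minus the labels of the edges it does not touch.

Fix the intersection $S$ of the independent set with $V(H)$, and consider one path.

- If exactly one end is in $S$, every edge of the path can be touched.
- If neither end is in $S$, an edge of even index must be missed. Any one such edge can be the only one missed, so the least loss is $y_6$.
- If both ends are in $S$, the same holds for odd indices, and the least loss is $y_7$.

Let $e(S)$ be the number of edges of $H$ inside $S$. Then $m-3|S|+e(S)$ edges of $H$ have no end in $S$. Using $y_7\ge2y_6$ and $\max_S(|S|-e(S))=\alpha(H)$, we obtain
$$\alpha_w(G)=Y-y_6m+\max_S\bigl(3y_6|S|-(y_6+y_7)e(S)\bigr)=Y-y_6m+3p(\lambda)\,\alpha(H).$$
A $(1+c\,p(\lambda))$-approximation therefore estimates $\alpha(H)$ within $cY/3\le15cn$. Proposition 2 completes the proof. □

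## 4 Semi-definite programming and the weighted inductiveness

### 4.1 Previous results

Throughout this section, $\delta_w\le1+\epsilon$ with $0<\epsilon\le1$. The LP relaxation has a half-integral optimum, which splits the vertices into classes $S_0,S_{1/2},S_1$. There is no edge between $S_1$ and $S_1\cup S_{1/2}$, and $\alpha_w(G)=w(S_1)+\alpha_w(G[S_{1/2}])$ [14]. So it suffices to treat $G[S_{1/2}]$, which we rename $G$. By the optimality of the LP solution,
$$\alpha_w(G)\le W/2,\qquad w(N(X))\ge w(X)\ \text{ for every independent }X. \tag{2}$$
Applying WG at this point gives the ratio $1+\epsilon/2$ of [8].

Our relaxation is of the type used in [1]. The rounding uses Gaussian thresholds [6, 9] and a ball of random radius [12]. Here degrees are unbounded, and we can afford to lose only a small multiple of $\epsilon W$. We therefore use the vectors to modify a greedy solution, and we let the ordering control how far a modification spreads.

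### 4.2 SDP relaxation

Take unit vectors $z_0$ and $z_v$ for $v\in V$. Write $b_v=-\langle z_0,z_v\rangle/2$ and $\ell(z,z')=\|z-z'\|^2/4$. The program is
$$\begin{array}{ll}\text{minimize}&\Lambda=\sum_v w_vb_v,\\ \text{subject to}&\ell(z_u,-z_v)=b_u+b_v\quad\text{for every edge }uv,\\ &\ell\text{ satisfies the triangle inequality on }\{\pm z_v: v\in V\}.\end{array}$$
An independent set gives a feasible solution with $z_v=z_0$ on the set and $z_v=-z_0$ elsewhere. Hence $\alpha_w\le W/2-\Lambda$ at the optimum. As usual, we ignore the arbitrarily small numerical error in solving the program.

For $t\ge0$, put $A_t=\{v:b_v<-t\}$, $B_t=\{v:b_v>t\}$ and $\psi(t)=w(B_t)-w(A_t)$. Every edge has $b_u+b_v\ge0$, so $A_t$ is independent and $N(A_t)\subseteq B_t$. By (2) and the definition of $\Lambda$,
$$\psi(t)\ge0,\qquad\int_0^\infty\psi(t)\,dt=\Lambda. \tag{3}$$

### 4.3 Algorithm

Set
$$K=360,\qquad q=\frac{\epsilon^2}{5K^2e^{2K}},\qquad\theta=\frac1{128K\ln(1/q)}=\Theta\!\left(\frac1{\ln(e/\epsilon)}\right).$$
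The algorithm WGF has six steps.

1. Solve the SDP. If $\Lambda\ge\theta\epsilon W/K$, return the output of WG.
2. Choose $s\in[0,\theta]$ minimizing $\psi(s)$, and let $M=\{v:|b_v|\le s\}$. Steps 3 to 5 take place in $G[M]$.
3. Order $M$ so that $w(N^+(v))\le(1+\epsilon)w_v$ for all $v$. Scan from left to right, adding a vertex to $I$ if none of its neighbors has been added. Let $P$ consist of the vertices with exactly one neighbor in $I$ to their left, called their *parent*. Let $P_v$ be the set of vertices with parent $v$.
4. Form a digraph on $I\cup P$. For each $u\in P_v$, include a *parent arc* $v\to u$ of length $b_v+b_u+\theta\epsilon$. Also include an arc $u\to v'$ of length zero for every other neighbor $v'\in I$ of $u$.
5. Choose a standard Gaussian vector $g$ and, independently, a uniform $\rho\in[0,K\theta]$. Let $S=\{v\in I:\langle g,z_v\rangle\le-1\}$, and let $F$ be the set of vertices at directed distance at most $\rho$ from $S$. Let $Z$ consist of the vertices of $F\cap P$ with a left neighbor in $F\cap P$. Put $I'=(I\setminus F)\cup((F\cap P)\setminus Z)$.
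6. Return $A_s$ together with the heavier of $I$ and $I'$.

The only arc entering a vertex $u\in P$ comes from its parent. So if $u\in F$, then its parent lies in $F$, and the arcs of length zero put its other neighbors in $I$ into $F$ as well. Thus $I'$ is independent. The output is independent because $N(A_s)\subseteq B_s$.

### 4.4 Approximation ratio

Suppose that the algorithm passes Step 1. Then (3) gives
$$\psi(s)\le\frac{\epsilon W}K,\qquad\sum_{v\in M}w_vb_v=\int_0^s(\psi(t)-\psi(s))\,dt\le\Lambda\le\theta\epsilon W. \tag{4}$$

Define the surplus of the greedy solution and its local versions by
$$\sigma=(2+\epsilon)w(I)-w(M),\qquad\sigma_v=(1+\epsilon)w_v-w(P_v)\ge0\quad(v\in I).$$
Every vertex of $U=M\setminus(I\cup P)$ has at least two left neighbors in $I$. Hence $(1+\epsilon)w(I)\ge w(P)+2w(U)$, which gives
$$w(U)\le\sigma,\qquad\sum_{v\in I}\sigma_v=\sigma+w(U)\le2\sigma. \tag{5}$$

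Let $C$ be the set of vertices of $P\setminus F$ whose parent is in $F$. The next two lemmas bound the weight lost in $C$ and in $Z$.

**Lemma 3.** $\mathbb E\,w(C)\le(2\epsilon W+3\sigma)/K$.

*Proof.* For fixed $g$, a vertex $u$ belongs to $C$ with probability at most the length of its parent arc divided by $K\theta$. By (4), (5) and $|b_v|\le\theta$ on $M$,
$$\begin{aligned}\sum_{v\in I}\sum_{u\in P_v}w_u(b_u+b_v+\theta\epsilon)&=\sum_{v\in I\cup P}w_vb_v+\sum_{v\in I}(\epsilon w_v-\sigma_v)b_v+\theta\epsilon w(P)\\&\le(\theta\epsilon W+\theta\sigma)+(\theta\epsilon w(I)+2\theta\sigma)+\theta\epsilon w(P)\\&\le\theta(2\epsilon W+3\sigma).\qquad\square\end{aligned}$$

**Lemma 4.** $\mathbb E\,w(Z)\le\epsilon W/K$.

*Proof.* For $v\in I$, let $R_v$ be the set of $u\in P$ at directed distance at most $K\theta$ from $v$. A path witnessing $u\in R_v$ has the form $v=v_1,u_1,v_2,\dots,v_m,u_m=u$. It has $m\le K/\epsilon$, since each parent arc has length at least $\theta\epsilon$.

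All arcs point to the right. So the vertices reachable from $v$ in exactly $i$ arcs weigh at most $(1+\epsilon)^iw_v$, and
$$w(R_v)\le(K/\epsilon)\,e^{2K}w_v. \tag{6}$$

Along the same path,
$$\sum_{i\le m}(b_{v_i}+b_{u_i})\le K\theta,\qquad\sum_{i<m}(b_{u_i}+b_{v_{i+1}})\le K\theta-b_v-b_u\le(K+2)\theta.$$
The triangle inequality for the sequence $-z_{v_1},z_{u_1},-z_{v_2},\dots,z_{u_m}$ now yields $\|z_v+z_u\|^2\le16K\theta$. Therefore
$$\Pr\bigl[v\in S,\ \langle g,z_u\rangle<\tfrac12\bigr]\le\Pr\bigl[\langle g,z_v+z_u\rangle\le-\tfrac12\bigr]\le e^{-1/(128K\theta)}=q.$$
Let $Y=\{u\in F\cap P:\langle g,z_u\rangle<1/2\}$. Each $u\in Y$ lies in $R_v$ for some $v\in S$, so (6) gives $\mathbb E\,w(Y)\le qKe^{2K}W/\epsilon$.

Every vertex of $Z$ lies in $Y$, or is a right neighbor of a vertex of $Y$, or is the right end of an edge $uu'$ with $\langle g,z_u+z_{u'}\rangle\ge1$. The first two kinds weigh at most $3w(Y)$. An edge of $G[M]$ has $\|z_u+z_{u'}\|^2\le8\theta$, so the last event has probability at most $e^{-1/(16\theta)}\le q$. The right ends of all edges weigh at most $2W$, counted with multiplicity. Hence
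$$\mathbb E\,w(Z)\le3qKe^{2K}W/\epsilon+2qW\le\epsilon W/K.\qquad\square$$

**Theorem 3.** *There is a constant $c>0$ such that, for $0<\epsilon\le1$ and $\delta_w\le1+\epsilon$, WGF has ratio at most*
$$1+\frac\epsilon2-\frac{c\,\epsilon}{\ln(e/\epsilon)}.$$

*Proof.* If WGF stops in Step 1, Proposition 1 bounds the ratio by
$$(2+\epsilon)\left(\frac12-\frac{\theta\epsilon}K\right)\le1+\frac\epsilon2-\frac{2\theta\epsilon}K,$$
as required.

Otherwise, we have
$$w(I')-w(I)=\sum_{v\in F\cap I}(\epsilon w_v-\sigma_v)-w(C)-w(Z).$$
Each vertex of $I$ belongs to $S\subseteq F$ with probability more than $0.15$. By (5) and Lemmas 3 and 4,
$$\mathbb E\,w(I')-w(I)\ge0.15\,\epsilon w(I)-3\sigma-3\epsilon W/K.$$
The heavier of $I$ and $I'$ weighs at least $\frac89w(I)+\frac19w(I')$. Also $w(I)\ge w(M)/(2+\epsilon)+\sigma/3$ and $w(I)\ge w(M)/3$. So the expected weight of the heavier set is at least
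$$\left(\frac1{2+\epsilon}+\frac\epsilon{180}\right)w(M)-\frac{\epsilon W}{3K}.$$

By (4), $w(A_s)\ge(W-w(M))/2-\epsilon W/(2K)$. Since $1/2\ge1/(2+\epsilon)+\epsilon/180$, the output has expected weight at least
$$\left(\frac1{2+\epsilon}+\frac\epsilon{180}-\frac\epsilon K\right)W=\left(\frac1{2+\epsilon}+\frac\epsilon{360}\right)W.$$
By (2), the ratio is at most $(1+\epsilon/2)/(1+\epsilon/180)\le1+\epsilon/2-\epsilon/180$. □

## 5 Hardness in terms of the weighted inductiveness

### 5.1 Previous results

A *unique game* is a bipartite multigraph with sides $A,B$ and no isolated vertices, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\phi$ satisfies $e=ab$ if $\pi_e(\phi(b))=\phi(a)$. The *value* is the largest fraction of edges that can be satisfied. The Unique Games Conjecture [10] states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

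For $f:\{0,1\}^R\to[0,1]$, let $\mathrm{Inf}_i(f)=\sum_{T\ni i}\hat f(T)^2$. Choose $y\in\{0,1,*\}^R$ with independent coordinates, each equal to $*$ with probability $\theta$ and otherwise a uniform bit. A *completion* $x$ of $y$ replaces the stars by independent uniform bits. The maximal correlation of $x_i$ and $y_i$ is $\sqrt{1-\theta}$. We use the following case of a theorem of Mossel, where $\Phi$ is the standard normal distribution function.

**Proposition 3** ([13, Theorem 1.14 and Proposition 1.15]). *For $0<\theta<1$ and $\xi>0$ there is a $\tau>0$, independent of $R$, with the following property. If $f$ and $g$ take values in $[0,1]$ and $\mathrm{Inf}_i(f)\le\tau$ for all $i$, then*
$$\mathbb E[f(x)g(y)]\ge\Pr\bigl[X\le\Phi^{-1}(\mathbb Ef),\ Y\ge\Phi^{-1}(1-\mathbb Eg)\bigr]-\xi,$$
*where $X,Y$ are standard normal variables with correlation $\sqrt{1-\theta}$.*

Our reduction follows the long code scheme of [11], with a test on opposite subcubes similar to that of Bansal and Khot [4]. We combine tests with several noise rates, one for each scale of density.

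### 5.2 Construction

Let $\mu$ be a positive probability distribution on a finite set $\Omega$. A *constraint* $o$ consists of two subsets $P_o,Q_o\subseteq\Omega$ and a cost $c_o>0$. A set $F\subseteq\Omega$ *violates* $o$ if it meets both subsets. Let $\mathrm{val}(F)$ be $\mu(F)$ minus the total cost of the constraints that $F$ violates.

**Lemma 5.** *Suppose that $\sum_{o:s\in P_o}c_o+\sum_{o:s\in Q_o}c_o\le\mu(s)/\epsilon$ for every $s\in\Omega$. Then we can construct in polynomial time a weighted graph with $\delta_w\le1+\epsilon$ and*
$$\alpha_w=1+\epsilon\sum_oc_o+\epsilon\max_F\mathrm{val}(F).$$

*Proof.* Each $s\in\Omega$ becomes a vertex of weight $(1+\epsilon)\mu(s)$, with a pendant neighbor of weight $\mu(s)$. Each constraint $o$ becomes two adjacent vertices of weight $\epsilon c_o$, one joined to $P_o$ and the other to $Q_o$.

Place the pendant vertices first, then $\Omega$, then the constraint vertices. The ratios $w(N^+(v))/w_v$ in the three groups are at most $1+\epsilon$, $1$ and $1$, so $\delta_w\le1+\epsilon$.

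A heaviest independent set meeting $\Omega$ in $F$ contains the pendant vertices of $\Omega\setminus F$ and one vertex for each constraint not violated by $F$. This gives the formula. □

**Corollary 1.** *For every $\delta>1$, the problem is APX-hard on graphs with $\delta_w\le\delta$.*

*Proof.* Take a rational $\epsilon\le\min(1/3,\delta-1)$. Let $\mu$ be uniform on the $n$ vertices of a 3-regular graph $H$, and let each edge $uv$ give the constraint $(\{u\},\{v\})$ of cost $1/n$. Then $\max_F\mathrm{val}(F)=\alpha(H)/n$, and Proposition 2 applies. □

### 5.3 Hardness ratio

**Theorem 4.** *Assume the Unique Games Conjecture. There is a constant $c'$ such that, for every sufficiently small $\epsilon>0$, it is NP-hard to approximate the problem on graphs with $\delta_w\le1+\epsilon$ within*
$$1+\frac\epsilon2-\frac{c'\epsilon}{\ln(1/\epsilon)}.$$

*Proof.* We may take $\epsilon$ rational. Put
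$$L=\lfloor\ln(1/\epsilon)\rfloor,\quad D=\Bigl\lfloor\frac1{32\epsilon}\Bigr\rfloor,\quad\nu=\frac1{DL},\quad J=\lceil\log_2L\rceil.$$
For $1\le j\le J$, put $\theta_j=20j/L$ and $c_j=2^{4-j}$. Then $\sum c_j\le16$ and $\sum c_j\theta_j\le640/L$. For small $\epsilon$ we also have $\theta_j<1$ and $D\ge e^L/64$. Let $\tau\le1$ satisfy Proposition 3 for $\xi=1/D$ and every $\theta_j$. Take a unique game with $\gamma=\tau^2\nu/(4L)$.

*The constraints.* Let $\Omega=B\times\{0,1\}^R$. Under $\mu$, the vertex $b$ is chosen proportionally to its degree and the string is uniform. For an edge $e$, define $x^e$ by $(x^e)_i=x_{\pi_e(i)}$.

To *sample a point from* $(a,y)$, choose a uniform edge $e=ab$ at $a$ and a completion $x$ of $y$. Flip each bit of $x^e$ independently with probability $\nu$, and output $b$ together with the resulting string.

Test $j$ chooses $a\in A$ proportionally to its degree, and chooses $y$ with star probability $\theta_j$. It forms $P$ from $D$ independent points sampled from $(a,y)$. It forms $Q$ from $D$ independent points sampled from $(a,\bar y)$, where $\bar y$ exchanges the zeros and ones of $y$.

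Each outcome of test $j$ becomes a constraint whose cost is $c_j$ times its probability. For fixed $\epsilon$ there are polynomially many outcomes. Each of the $2D$ points has distribution $\mu$, and $2D\sum c_j\le1/\epsilon$. So Lemma 5 applies.

*Completeness.* Suppose that $\phi$ satisfies a $1-\gamma$ fraction of the edges. Let $F=\{(b,x):x_{\phi(b)}=1\}$, so that $\mu(F)=1/2$. One of $P,Q$ avoids $F$ unless $y_{\phi(a)}=*$, a sampled edge is unsatisfied, or one of the $2D$ relevant bits is flipped. Thus test $j$ is violated with probability at most $\theta_j+2D(\gamma+\nu)\le\theta_j+4/L$, and
$$\mathrm{val}(F)\ge\frac12-\frac{704}L. \tag{7}$$

*Soundness.* Suppose that the game has value at most $\gamma$, and fix $F\subseteq\Omega$. Let $f_b(x)$ be the probability that $(b,x)$ lies in $F$ after the random flips. Let $f_a(x)=\mathbb E_{e=ab}f_b(x^e)$ and $\beta_a=\mathbb Ef_a$. Then $\mu(F)=\mathbb E_a\beta_a$.

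Call $a$ *influential* if $\mathrm{Inf}_i(f_a)>\tau$ for some $i$, and label it by such an $i$. By convexity, at least a $\tau/2$ fraction of the edges $e=ab$ at $a$ then have $\mathrm{Inf}_{\pi_e^{-1}(i)}(f_b)\ge\tau/2$. The flips ensure that
$$\sum_i\mathrm{Inf}_i(f_b)\le\max_k k(1-2\nu)^{2k}\le1/\nu.$$
So each $b$ has at most $2/(\nu\tau)$ coordinates of influence at least $\tau/2$. Labeling $b$ by a random one of them shows that $\gamma\ge\Pr[a\text{ is influential}]\cdot\tau^2\nu/4$. Hence $a$ is influential with probability at most $1/L$.

Now fix a non-influential $a$ with $2^{-j}<\beta_a\le2^{1-j}$ for some $j\le J$, and consider test $j$. A point sampled from $(a,y)$ lies in $F$ with probability $h(y)=\mathbb E[f_a(x)\mid y]$. We claim that
$$\Pr_y[h(y)<1/D]<1/4. \tag{8}$$

Suppose not, and let $g$ be the indicator of this event. Then $\mathbb E[f_a(x)g(y)]\le1/D$. Also $\Phi^{-1}(1-\mathbb Eg)<1$ and $\Phi^{-1}(\beta_a)\ge-\sqrt{2j}$. In Proposition 3, write $X=\sqrt{1-\theta_j}\,Y+\sqrt{\theta_j}\,Z$ with $Z$ standard normal and independent of $Y$. The Gaussian event there occurs whenever $1\le Y\le2$ and $-u-1\le Z\le-u$, where $u=(2+\sqrt{2j})/\sqrt{\theta_j}$. Since $(u+1)^2/2\le10j/\theta_j=L/2$, its probability is at least $0.05\,e^{-L/2}$. Proposition 3 now gives
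$$0.05\,e^{-L/2}\le2/D\le128\,e^{-L},$$
which is false for small $\epsilon$. This proves (8).

As $y$ and $\bar y$ have the same distribution, both $h(y)$ and $h(\bar y)$ are at least $1/D$ with probability at least $1/2$. Given $a$, test $j$ is therefore violated with probability at least $\frac12(1-1/e)^2>1/8$. Its expected cost is then at least $c_j/8\ge\beta_a$, so this $a$ contributes nothing positive to $\mathrm{val}(F)$. Every remaining $a$ is influential or has $\beta_a\le2^{-J}\le1/L$. Hence
$$\mathrm{val}(F)\le\frac2L. \tag{9}$$

By Lemma 5, (7) and (9), the optima in the two cases differ by a factor of at least
$$1+\epsilon\cdot\frac{1/2-706/L}{1+16\epsilon+2\epsilon/L}=1+\frac\epsilon2-O\!\left(\frac\epsilon L\right).\qquad\square$$

## 6 Conclusion

Unless P = NP, the weighted independent set problem stops being solvable in polynomial time exactly after $\Delta_w=\lambda^*$, and exactly after $\delta_w=1$. Past the first threshold the best ratio grows linearly. Past the second, assuming the Unique Games Conjecture and NP ⊄ BPP, the ratio $(\delta_w+1)/2$ of [8] has the optimal slope, and the possible improvement has order $\epsilon/\ln(1/\epsilon)$ for $\delta_w\le1+\epsilon$. We have determined neither the constant in this second-order term nor the slope at $\lambda^*$.
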